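\documentclass[11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{upperthm}{Theorem \ref{upper}}
\newtheorem*{lowerthm}{Theorem \ref{lower}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PW}{\mathcal{P}_{\mathcal{PW}}}
\newcommand{\BPW}{\mathcal{P}_{\mathcal{BPW}}}
\newcommand{\ED}{\mathcal{P}_{\mathcal{ED}}}
\newcommand{\HD}{\mathcal{P}_{\mathcal{HD}}}
\newcommand{\QHD}{\mathcal{P}_{\mathcal{QHD}}}

\title{Learning Time Dependent Choice by Counting Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Chase and Prasad on the learnability of preferences over time. The theorem bounds by $(1+o(1))\log d$ the VC dimension of any model that weights payoffs by degree $d$ polynomials in a discount parameter, even when a second parameter describes present bias. We eliminate the second parameter and then apply the intermediate value theorem once, with no enumeration of sign combinations. This also bypasses a counting step in the original proof that is incorrect as stated. The matching lower bound follows by iterating a quadratic polynomial. Together the bounds show that exponential, hyperbolic, and quasi-hyperbolic discounting over $T$ periods all have VC dimension $(1+o(1))\log T$.
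\end{abstract}

\section{Introduction}

We study how much data is needed to predict an agent's choices between streams of payoffs. The agent is shown pairs of plans, each covering $T$ time periods, and picks the plan with the larger weighted sum of payoffs. An analyst sees the choices but not the weights. The number of observations the analyst needs is governed by the VC dimension of the family of preferences the agent might hold.

If the weights are only known to decrease with time, this dimension is linear in $T$. The main theorem of Chase and Prasad \cite{CP} says that it is logarithmic when the weights are known polynomials of moderate degree in an unknown parameter $\delta$. The theorem also identifies the leading constant as $1$, and shows that this constant is unchanged when the agent has a present bias parameter $\beta$ as well. For $\delta$ alone the upper bound is a direct count of roots. The difficulty lies in admitting $\beta$ without losing the constant.

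The purpose of this paper is to prove the theorem, with its constant and its matching lower bound, as simply as we can. We outline the argument next, and give the formal statements in Section 3.

\subsubsection*{Summary of results and techniques}

After rescaling, $n$ pairs of plans become $n$ polynomial curves $R_1(\delta),\ldots,R_n(\delta)$, and $\beta$ only sets a threshold common to all of them. If the pairs are shattered, then every subset of the curves lies above the remaining curves at some value of $\delta$. This condition no longer involves $\beta$. One subset can replace another \emph{of the same size} at the top only if two curves cross. Curves of degree at most $d$ cross at most $d\binom n2$ times in all, so
\[
\binom nk\le 1+d\binom n2\qquad\text{for every }k.
\]
The upper bound follows. The only facts used are the intermediate value theorem and the bound on the number of roots of a polynomial.

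For the lower bound we use that $\delta\mapsto4\delta(1-\delta)$ maps each half of $(0,1)$ onto $(0,1)$. Each composition with this map doubles the degree and lets us shatter one more pair of plans.

\subsubsection*{Related work}

We first discuss earlier routes to the theorem and then the sources of our techniques.

Basu and Echenique \cite{BE} studied the VC dimension of preference models for choice under uncertainty, and Chase and Prasad \cite{CP} carried their framework over to choice over time. The upper bound in \cite{CP} is argued in two stages: one counts the sign combinations of $n$ polynomials in $\delta$, and then charges each with at most $n$ further combinations created by $\beta$. The second stage is valid for a fixed $\delta$, but not over all the values of $\delta$ that share a sign combination. Appendix A gives a counterexample to this step. It can be repaired by subdividing the $\delta$-axis further and analyzing the effect of $\beta$ on each piece. Our proof needs neither stage and no such subdivision. The lower bound in \cite{CP} distributes roots among $n$ polynomials along a Hamiltonian path in the hypercube, which we replace by a one-line recursion.

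Logarithmic bounds for weights that satisfy a linear recurrence, such as exponential weights, go back to DasGupta and Sontag \cite{DS}. General estimates in terms of total degree, such as that of Goldberg and Jerrum \cite{GJ}, give $O(\log d)$ in our setting, but with a leading constant larger than $1$. The constant $1$ can be deduced from the multi-degree bound of Basu and Rizzie \cite[Theorem 13]{BR}, which allows $O(n^2d)$ sign combinations here. That bound rests on Mayer--Vietoris and Smith inequalities and on the topology of complex complete intersections.

Our ingredients have appeared in other settings. Bounding the number of ``top $k$'' sets by the number of crossings is the most basic estimate in the study of $k$-sets; see Goodman and Pollack \cite{GP}, whose sequences of permutations we also borrow in Section 4.1. Gey \cite{GEY} computes the VC dimension of axis-parallel cuts by considering subsets of a single size. Iterates of $4\delta(1-\delta)$ are used for shattering in the work of Koiran and Sontag \cite{KS} and Schmitt \cite{SCHMITT} on neural networks. Our contribution is to reduce the theorem of \cite{CP} to these elementary ideas. None of the cited results is assumed in the proofs.

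\section{Model and Preliminaries}

We use the model and notation of \cite{CP}. A \emph{plan} is a vector $x\in\RR^T$, where $x_t$ is the payoff in period $t$. A \emph{model} $\mathcal P$ is a set of preference relations $\succsim$ on plans. Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$.

\subsection{Learnability}

The model $\mathcal P$ \emph{shatters} the pairs $(x^1,y^1),\ldots,(x^n,y^n)$ if every $A\subseteq[n]$ equals $\{i:x^i\succsim y^i\}$ for some relation $\succsim$ in $\mathcal P$. The \emph{VC dimension} $VC(\mathcal P)$ is the supremum of the sizes of shattered sets. Under standard measurability assumptions, $O\big((VC(\mathcal P)+\log(1/\eta))/\varepsilon\big)$ random observations suffice to learn the agent's preference to error $\varepsilon$ with probability $1-\eta$, and the linear dependence on $VC(\mathcal P)$ is necessary \cite{BEHW,HANNEKE}. We therefore work with the VC dimension throughout.

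\subsection{Discounted utility}

An agent with discount function $D$ has $x\succsim y$ exactly when $\sum_{t=1}^TD(t)(x_t-y_t)\ge0$. The three standard models are:
\begin{itemize}
\item $\ED$ (\emph{exponential}): $D(t)=\delta^t$, with $\delta\in(0,1)$.
\item $\HD$ (\emph{hyperbolic}): $D(t)=1/(1+t\alpha)$, with $\alpha>0$.
\item $\QHD$ (\emph{quasi-hyperbolic}): $D(1)=1$ and $D(t)=\beta\delta^{t-1}$ for $t>1$, with $\beta,\delta\in(0,1)$.
\end{itemize}

\section{Main Results}

Fix real polynomials $Q_1,\ldots,Q_T$. The \emph{polynomial of a pair} $(x,y)$ is
\[
P(\delta)=\sum_{t=1}^TQ_t(\delta)(x_t-y_t).
\]
The model $\BPW$ has parameters $\beta$ and $\delta$, and is defined by
\[
x\succsim y\quad\text{if and only if}\quad P(\delta)+sP(0)\ge0,\qquad\text{where }s=\frac1\beta-1.
\]
The model $\PW$ has the single parameter $\delta$, and is defined by the same rule with $s=0$. Our upper bound allows all real $\delta$ and $s$, while our lower bound uses only $\delta\in(0,1)$ and, for $\BPW$, $\beta\in(0,1)$. Both therefore hold for any parameter ranges in between.

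The following statements are Theorems 3.2 and 3.3 and Corollary 3.4 of \cite{CP}, with the rounding in the lower bound made explicit.

\begin{thm}\label{upper}
Let $\varepsilon>0$. There is a $d_\varepsilon$, depending only on $\varepsilon$, such that if $d\ge d_\varepsilon$ and $Q_1,\ldots,Q_T$ have degree at most $d$, then $VC(\PW)$ and $VC(\BPW)$ are at most $(1+\varepsilon)\log d$.
\end{thm}

The constant cannot be improved.

\begin{thm}\label{lower}
If $T\ge2$ and $Q_1,\ldots,Q_T$ form a basis of the polynomials of degree at most $T-1$, then $VC(\PW)$ and $VC(\BPW)$ are at least $\lfloor\log(T-1)\rfloor+1>\log(T-1)$.
\end{thm}

Each of the three discounting models comes from such a basis, so the two bounds meet.

\begin{cor}\label{discount}
As $T\to\infty$, each of $VC(\ED)$, $VC(\HD)$, and $VC(\QHD)$ is asymptotic to $\log(T-1)$.
\end{cor}

\section{PAC Learning}

We restate and prove the two theorems in turn, and then deduce the corollary.

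\begin{upperthm}
Let $\varepsilon>0$. There is a $d_\varepsilon$, depending only on $\varepsilon$, such that if $d\ge d_\varepsilon$ and $Q_1,\ldots,Q_T$ have degree at most $d$, then $VC(\PW)$ and $VC(\BPW)$ are at most $(1+\varepsilon)\log d$.
\end{upperthm}

\begin{proof}
Let $d\ge1$, and suppose that either model shatters $n\ge2$ pairs, with polynomials $P_1,\ldots,P_n$. Put $c_i=P_i(0)$. For each $A\subseteq[n]$ there are reals $\delta_A,s_A$ such that
\[
P_i(\delta_A)+s_Ac_i\ge0\ \text{ for }i\in A,\qquad P_i(\delta_A)+s_Ac_i<0\ \text{ for }i\notin A.
\]
These are finitely many inequalities. Adding a small positive constant to each $P_i$, with $c_i$ held fixed, makes them all strict, and we may then move each $c_i$ slightly so that $c_i\ne0$. Divide by $c_i$ and put $R_i=P_i/c_i$. If $c_i<0$, this reverses the $i$th sign for every $A$, which only permutes the $2^n$ sign vectors. So, after reindexing the points $(\delta_A,s_A)$,
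\begin{equation}\label{top}
R_i(\delta_A)>-s_A>R_j(\delta_A)\qquad\text{whenever }i\in A\text{ and }j\notin A.
\end{equation}

Fix $k$, and list the $k$-element sets $A$ in order of $\delta_A$. For consecutive sets $A$ and $B$, pick $i\in A\setminus B$ and $j\in B\setminus A$. By \eqref{top}, $R_i-R_j$ is positive at $\delta_A$ and negative at $\delta_B$, so it is a nonzero polynomial with a root strictly between them. This produces $\binom nk-1$ distinct roots. The nonzero differences $R_i-R_j$ have at most $d\binom n2$ roots in all, so $\binom nk\le1+d\binom n2$. Summing over $k$,
\[
2^n\le(n+1)\left(1+d\binom n2\right)\le n^3d.
\]

Choose $n_0\ge2$ such that $m-3\log m\ge m/(1+\varepsilon)$ for all $m\ge n_0$, and let $d\ge d_\varepsilon:=2^{n_0}$. Then either $n<n_0\le\log d$, or $n/(1+\varepsilon)\le n-3\log n\le\log d$.
\end{proof}

\begin{lowerthm}
If $T\ge2$ and $Q_1,\ldots,Q_T$ form a basis of the polynomials of degree at most $T-1$, then $VC(\PW)$ and $VC(\BPW)$ are at least $\lfloor\log(T-1)\rfloor+1>\log(T-1)$.
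\end{lowerthm}

\begin{proof}
Define
\[
P_1(\delta)=2\delta-1,\qquad P_{i+1}(\delta)=P_i\big(4\delta(1-\delta)\big).
\]
We claim that for any $\sigma_1,\ldots,\sigma_n\in\{-1,1\}$, some $\delta\in(0,1)$ has $\sigma_iP_i(\delta)>0$ for all $i\le n$. This is vacuous for $n=0$. For $n\ge1$, choose by induction $\gamma\in(0,1)$ with $\sigma_{i+1}P_i(\gamma)>0$ for all $i<n$. Then $\delta=(1+\sigma_1\sqrt{1-\gamma})/2$ works, because $P_1(\delta)=\sigma_1\sqrt{1-\gamma}$ and $4\delta(1-\delta)=\gamma$.

Take $n=\lfloor\log(T-1)\rfloor+1$. For $i\le n$ we have $\deg P_i=2^{i-1}\le T-1$, so $P_i$ is the polynomial of some pair $(x^i,0)$. By the claim, $\PW$ shatters these $n$ pairs. The inequalities are strict, so they persist for $\beta<1$ close to $1$, and $\BPW$ shatters the pairs too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{discount}]
Multiplying a discount function by a positive number does not change the preference. Dividing by $\delta$ and by $\beta$ respectively shows that $\ED$ is $\PW$ and $\QHD$ is $\BPW$, for the basis $Q_t(\delta)=\delta^{t-1}$. Multiplying by $\prod_{\ell=1}^T(1+\ell\alpha)$ shows that $\HD$ is $\PW$ for $Q_t(\alpha)=\prod_{\ell\ne t}(1+\ell\alpha)$. These $T$ polynomials of degree $T-1$ also form a basis, since $Q_t$ is the only one that does not vanish at $-1/t$. Now apply both theorems with $d=T-1$.
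\end{proof}

\emph{Remark.} The proof of Theorem \ref{upper} applies whenever the weights lie in a vector space of continuous functions on an interval, provided that the space contains the constants and its nonzero members have at most $d$ zeros. For example, suppose payoffs arrive at arbitrary real dates $0=\tau_1<\cdots<\tau_T$. A nonzero combination of the functions $\delta^{\tau_t}$ has at most $T-1$ positive zeros: divide by the lowest power, differentiate, and use Rolle's theorem and induction. Hence exponential and quasi-hyperbolic discounting have VC dimension at most $(1+o(1))\log T$, however the dates are spaced.

\subsection{A Remark on the Lower Order Term}

The argument in \cite{CP} passes through the inequality $2^n\le(n^2+n)d+n+1$ for a shattered set of size $n$. The theorems do not need this inequality, but it is true, and \eqref{top} gives the stronger bound
\begin{equation}\label{sharp}
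2^n\le n+1+d\binom n2.
\end{equation}

To see this, add small constants to the $R_i$ so that \eqref{top} still holds and their $n$ values at each $\delta_A$ are distinct. At each of these points, rank the indices by decreasing value of $R_i$. Then $A$ is an initial segment of the ranking at $\delta_A$. Visit the points from left to right, and pass from each ranking to the next by adjacent swaps, swapping exactly once each pair whose order differs. A swap of $i$ and $j$ yields a root of $R_i-R_j$ strictly between the two points, so there are at most $d\binom n2$ swaps in total. The first ranking has $n+1$ initial segments, counting the empty one, and each swap changes only one initial segment as a set. This proves \eqref{sharp}.

Since $n\le2\log d$ for large $d$, it follows that both $VC(\PW)$ and $VC(\BPW)$ are at most $\log d+2\log\log d+O(1)$.

\appendix

\section{Sign Combinations and the Parameter $\beta$}

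The proof of Theorem 3.2 in \cite{CP} asserts that varying $\beta$ adds at most $n$ sign combinations for each combination realized by $(P_1(\delta),\ldots,P_n(\delta))$, where zero counts as positive. The following example shows that this step fails, so that counting the roots of the $P_i$ alone is not enough.

Choose distinct points $\delta_A\in(1/2,1)$, one for each $A\subseteq[n]$. By interpolation, choose polynomials $H_i$ with $H_i(0)=0$, with $H_i(\delta_A)=1$ if $i\in A$, and with $H_i(\delta_A)=0$ otherwise. Let
\[
P_i(\delta)=(2\delta-1)\big(1+H_i(\delta)^2\big).
\]
These are the polynomials of $n$ pairs of plans when $Q_t(\delta)=\delta^{t-1}$ and $T$ is large. Every $P_i$ has the sign of $2\delta-1$, so only two sign combinations occur on the whole real line. The assertion would thus allow at most $2(n+1)$ combinations as $\beta$ varies.

However, $P_i(0)=-1$. Taking $s=\frac32(2\delta_A-1)>0$, which corresponds to some $\beta\in(0,1)$, gives
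\[
P_i(\delta_A)+sP_i(0)=(2\delta_A-1)\left(H_i(\delta_A)^2-\tfrac12\right).
\]
This is positive for $i\in A$ and negative for $i\notin A$. So all $2^n$ combinations occur, and $2^n>2(n+1)$ for $n\ge4$. The example affects only this step of the argument: the theorem holds, as proved in Section 4.

\end{document}
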